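\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\pfbox}{\hfill\mbox{$\Box$}}
\newcommand{\pfend}{\hfill\rule{2mm}{2mm}\medskip}

\title{Mean-Square Stabilizing Solutions Over Multiple Markovian\\
Packet Drop Channels: A Short Proof of the Existence Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the coupled algebraic Riccati equations of stationary state estimation over multiple Markovian packet drop channels. The plant matrix $A$ and the noise covariances $Q\ge0$ and $R>0$ do not depend on the channel state. Xu, Gu, Gupta and Tang proved that a mean-square (MS) stabilizing solution exists exactly when the system is MS detectable and $(A,Q)$ has no uncontrollable eigenvalue of modulus one. A short, self-contained proof of this theorem is given. We write down an initial value, possibly indefinite, that the Riccati map strictly increases. The ordinary Riccati iteration from this value increases to a solution, and its total increment is a strict Lyapunov function for the resulting estimator. The proof needs no maximal solution theorem, Newton iteration, Perron--Frobenius theory or adjoint operator. Finally, the construction is illustrated by an example that can be checked by hand.
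\end{abstract}

\section{Introduction}

In a networked control system, measurements reach the estimator through channels that may lose them. Frequent losses can make the error of the Kalman filter unbounded in mean square \cite{sinopoli}. When the losses are Markovian, the plant and the channels together form a Markov jump linear system (MJLS) \cite{costabook}, and one can use an estimator that switches among finitely many precomputed gains \cite{smith}. For multiple channels, Xu, Gu, Gupta and Tang \cite{xu} obtain the optimal gains from the mean-square (MS) stabilizing solution to a set of coupled algebraic Riccati equations (CAREs). Their main existence result \cite[Theorem~3]{xu} says that this solution exists if and only if the system is MS detectable and the process noise excites every mode on the unit circle. It extends the classical criterion for a single Riccati equation; see \cite{desouza}.

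The proof in \cite{xu} starts from a theorem of Costa and Marques \cite{costamax}, which supplies a maximal solution whose closed-loop operator has spectral radius at most one. If the radius equals one, the adjoint operator has a positive semidefinite fixed point, by the Perron--Frobenius theorem for cones. Trace identities, an average over the modes and a factorization lemma then turn this fixed point into an uncontrollable mode of the plant. Related criteria in terms of eigenvectors of positive operators appear in \cite{ungureanu,zheng}. In another line of work, stabilizing solutions of generalized Riccati equations are characterized by stabilizability and the feasibility of a strict Riccati inequality \cite{damm,dragan}. There too a maximal solution is built first, by a Newton-type iteration in which every step must be shown to preserve stability.

Our argument also uses a strict inequality, and it borrows from the dissipativity approach to deterministic linear quadratic control \cite{willems}. Gr\"une and Guglielmi \cite{gg} relate the absence of unobservable eigenvalues on the unit circle to a strict matrix inequality with a possibly indefinite solution, a small multiple of which gives a storage function. Lemma~\ref{le-S} below is the dual form of their matrix criterion; we prove it by an explicit formula. Gr\"une and Zanon \cite{gz,zg} use such storage functions to choose stabilizing terminal costs, that is, initial values for the Riccati iteration. Monotonicity of that iteration is a standard tool, used for packet drops in \cite{sinopoli}.

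Neither the theorem nor these individual tools are new. What this paper contributes is a direct proof, based on two observations.
\begin{enumerate}
\item One explicit $n\times n$ matrix, depending only on $(A,Q)$, solves all the coupled strict Riccati inequalities once it is scaled and weighted by the stationary mode probabilities. The unit circle condition is thus dealt with before any coupling enters.
\item From this initial value, a single monotone iteration gives both a solution and a Lyapunov function for it. No intermediate gain has to be stabilizing, and the case of spectral radius one never needs to be examined.
\end{enumerate}

Section~\ref{sec-estimator} recalls the estimator and the CAREs. Section~\ref{sec-existence} contains the proof, which uses only elementary linear algebra and the convergence of bounded monotone sequences of symmetric matrices. Section~\ref{sec-example} gives an example, and Section~\ref{sec-con} concludes.

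As for notation, $X'$ is the transpose of $X$ and $X^*$ its conjugate transpose. We write $\rho(\cdot)$ for the spectral radius, ${\rm tr}(\cdot)$ for the trace, ${\rm diag}\{\cdot\}$ for a block diagonal matrix, $\otimes$ for the Kronecker product and $I$ for an identity matrix. For Hermitian matrices, $X\ge Y$ ($X>Y$) means that $X-Y$ is positive semidefinite (definite).

\section{Optimal Stationary State Estimator}\label{sec-estimator}

The plant and the received signal in \cite{xu} are
\begin{align*}
x(k+1)=Ax(k)+w(k),\qquad y_{\rm r}(k)=\Gamma(k)[Cx(k)+v(k)],
\end{align*}
where $A\in\mathbb{R}^{n\times n}$, $C\in\mathbb{R}^{m\times n}$, and the white noises $w(k)$ and $v(k)$ have covariances $Q\ge0$ and $R>0$. The diagonal entries of $\Gamma(k)={\rm diag}\{\gamma_1(k),\ldots,\gamma_m(k)\}$ are independent Markov chains on $\{0,1\}$. The $l$th chain has transition matrix and stationary distribution
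\begin{align*}
P_l=\begin{bmatrix}1-q_l&q_l\\ p_l&1-p_l\end{bmatrix},\qquad
\pi_l=\frac{1}{p_l+q_l}\begin{bmatrix}p_l&q_l\end{bmatrix},\qquad 0<p_l,q_l<1.
\end{align*}
The mode $\theta(k)=1+\sum_l2^{l-1}\gamma_l(k)$ takes values in $\mathcal{N}:=\{1,\ldots,N\}$, where $N=2^m$. Its transition matrix $[p_{ij}]=P_m\otimes\cdots\otimes P_1$ and the row vector $\mu=\pi_m\otimes\cdots\otimes\pi_1$ satisfy
\begin{align}\label{chain}
p_{ij}\ge0,\qquad \sum_{j=1}^Np_{ij}=1,\qquad \sum_{i=1}^N\mu_ip_{ij}=\mu_j>0,
\end{align}
since these properties are preserved by Kronecker products. With $H_{\theta(k)}:=\Gamma(k)C$, the estimator is
\begin{align*}
\hat x(k+1)=A\hat x(k)+K_{\theta(k)}[y_{\rm r}(k)-H_{\theta(k)}\hat x(k)].
\end{align*}
Its gains are chosen in \cite{xu} as
\begin{align}\label{gain}
K_i(Y):=AY_iH_i'\mathcal{R}_i(Y)^{-1},\qquad \mathcal{R}_i(Y):=H_iY_iH_i'+\mu_iR,
\end{align}
where $Y=(Y_1,\ldots,Y_N)$ is the MS stabilizing solution (Definition~\ref{def-sol}) to the CAREs
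\begin{align}\label{CARE}
Y_j=\mathcal{F}_j(Y):=\sum_{i=1}^Np_{ij}\big[AY_iA'-K_i(Y)\mathcal{R}_i(Y)K_i(Y)'+\mu_iQ\big],\qquad j\in\mathcal{N}.
\end{align}

\begin{remark}\label{re-general}
From here on, the only assumptions are (\ref{chain}), $Q\ge0$ and $R>0$. The number $N$ of modes and the matrices $H_i\in\mathbb{R}^{m\times n}$ are arbitrary, and $A$ may be singular or have nontrivial Jordan blocks. \pfbox
\end{remark}

\section{MS Stabilizing Solution}\label{sec-existence}

\subsection{Preliminaries of MJLSs}

Write $\mathbb{H}^{n,m}$ for the space of $N$-tuples of real $n\times m$ matrices, and $\mathbb{H}^{n*}$ for the $N$-tuples of real symmetric $n\times n$ matrices. Inequalities between tuples are read componentwise. For $K\in\mathbb{H}^{n,m}$, define a linear operator $\mathcal{L}_K$ on $\mathbb{H}^{n,n}$ and a tuple $W_K\ge0$ by
\begin{align*}
[\mathcal{L}_K(V)]_j:=\sum_{i=1}^Np_{ij}(A-K_iH_i)V_i(A-K_iH_i)',\qquad
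[W_K]_j:=\sum_{i=1}^N\mu_ip_{ij}(Q+K_iRK_i').
\end{align*}
This is the operator $\widetilde{\mathcal{L}}$ of \cite{xu} with $L=-K$. The same formula defines $\mathcal{L}_K$ on complex tuples, and it preserves the order of Hermitian tuples. As for any operator in finite dimensions, $\rho(\mathcal{L}_K)<1$ is equivalent to $\mathcal{L}_K^k\to0$, and in that case $\sum_k\mathcal{L}_K^k$ converges.

\begin{definition}\label{def-det}
The system is MS detectable if $\rho(\mathcal{L}_K)<1$ for some $K\in\mathbb{H}^{n,m}$.
\end{definition}

\begin{definition}\label{def-sol}
A solution $Y\in\mathbb{H}^{n*}$ to (\ref{CARE}) is MS stabilizing if $Y\ge0$ and $\rho(\mathcal{L}_{K(Y)})<1$.
\end{definition}

We will apply $\mathcal{F}=(\mathcal{F}_1,\ldots,\mathcal{F}_N)$ to indefinite tuples. It is defined and continuous on
\begin{align*}
\mathbb{D}:=\{X\in\mathbb{H}^{n*}:\ \mathcal{R}_i(X)>0\ \ \forall i\in\mathcal{N}\}.
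\end{align*}
Note that $0\in\mathbb{D}$, and that $X\in\mathbb{D}$ and $Y\ge X$ imply $Y\in\mathbb{D}$. The first lemma is the usual completion of squares.

\begin{lemma}\label{le-square}
For all $X,Y\in\mathbb{D}$ and $K\in\mathbb{H}^{n,m}$,
\begin{gather}
\mathcal{F}(X)\le\mathcal{L}_K(X)+W_K,\quad\text{with equality if }K=K(X),\label{min}\\
\mathcal{F}(Y)-\mathcal{F}(X)\ge\mathcal{L}_{K(Y)}(Y-X).\label{diff}
\end{gather}
In particular, $Y\ge X$ implies $\mathcal{F}(Y)\ge\mathcal{F}(X)$.
\end{lemma}

\noindent\textbf{Proof.}
Since $AX_iH_i'=K_i(X)\mathcal{R}_i(X)$, the $j$th component of $\mathcal{L}_K(X)+W_K-\mathcal{F}(X)$ equals
\begin{align*}
\sum_{i=1}^Np_{ij}[K_i-K_i(X)]\mathcal{R}_i(X)[K_i-K_i(X)]'.
\end{align*}
This gives (\ref{min}). To obtain (\ref{diff}), take $K=K(Y)$ and subtract the inequality at $X$ from the equality at $Y$. \pfend

\subsection{Existence of MS Stabilizing Solution}

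The condition on the process noise is
\begin{align}\label{rank}
{\rm rank}\begin{bmatrix}\lambda I-A&Q\end{bmatrix}=n\qquad\text{whenever }|\lambda|=1.
\end{align}
It fails exactly when some nonzero $v\in\mathbb{C}^n$ and some $\lambda$ satisfy
\begin{align}\label{bad}
A'v=\lambda v,\qquad|\lambda|=1,\qquad Qv=0.
\end{align}
The next lemma, whose dual is in \cite{gg}, puts (\ref{rank}) into the form we need.

\begin{lemma}\label{le-S}
If (\ref{rank}) holds, then $Q+ASA'-S>0$ for some real symmetric matrix $S$.
\end{lemma}

\noindent\textbf{Proof.}
The claim is invariant under $(A,Q,S)\mapsto(TAT^{-1},TQT',TST')$ for real invertible $T$. So let $A={\rm diag}\{A_{\rm s},A_{\rm c},A_{\rm u}\}$, where the three blocks, some possibly absent, have their eigenvalues inside, on and outside the unit circle. Set
\begin{align}\label{S}
S:={\rm diag}\Big\{-\sum_{k\ge0}A_{\rm s}^k(A_{\rm s}')^k,\ 0,\ \sum_{k\ge1}A_{\rm u}^{-k}(A_{\rm u}')^{-k}\Big\}
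+\frac1n\sum_{k=0}^{n-1}\sum_{t=0}^{k-1}A^tQ(A')^t.
\end{align}
The two series converge. In $ASA'-S$ they telescope, as do the sums over $t$, so that
\begin{align*}
Q+ASA'-S={\rm diag}\{I,0,I\}+\frac1n\sum_{k=0}^{n-1}A^kQ(A')^k\ge0.
\end{align*}
The kernel of this matrix consists of those $v\in\mathbb{C}^n$ that are supported on the middle block and satisfy $Q(A')^kv=0$ for $0\le k<n$. By the Cayley--Hamilton theorem, it is invariant under $A'$. If it were nonzero, it would contain an eigenvector of $A'$, and that eigenvector would satisfy (\ref{bad}). \pfend

We can now prove the theorem of Xu, Gu, Gupta and Tang.

\begin{theorem}\label{th-main}
Assume (\ref{chain}), $Q\ge0$ and $R>0$. Then an MS stabilizing solution to the CAREs (\ref{CARE}) exists if and only if
\begin{itemize}
\item[1)] the system is MS detectable;
\item[2)] the rank condition (\ref{rank}) holds.
\end{itemize}
\end{theorem}

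\noindent\textbf{Proof.}
\emph{Necessity:} Let $Y$ be MS stabilizing and put $K=K(Y)$. This gain verifies 1). Suppose that $v\ne0$ satisfies (\ref{bad}), and let $\varphi(V):=\sum_jv^*V_jv$. Applying $\varphi$ to (\ref{CARE}) and using $\sum_jp_{ij}=1$ gives
\begin{align*}
\varphi(Y)=\varphi(Y)-\sum_{i=1}^N(K_i'v)^*\mathcal{R}_i(Y)(K_i'v).
\end{align*}
Hence $K_i'v=0$, and so $(A-K_iH_i)'v=\lambda v$, for every $i$. It follows that $\varphi\circ\mathcal{L}_K=\varphi$. Since $\varphi\neq0$, this contradicts $\mathcal{L}_K^k\to0$.

\medskip
\noindent\emph{Sufficiency:} We first find $Z\in\mathbb{D}$ with
\begin{align}\label{strict}
\mathcal{F}(Z)>Z.
\end{align}
Take $S$ from Lemma~\ref{le-S} and set $Z:=\epsilon(\mu_1S,\ldots,\mu_NS)$. For small $\epsilon\in(0,1]$, we have $\mathcal{R}_i(Z)\ge\mu_iR/2$ for all $i$, so $Z\in\mathbb{D}$. Using this bound, $Q\ge\epsilon Q$ and $\sum_i\mu_ip_{ij}=\mu_j$, we obtain
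\begin{align*}
\mathcal{F}_j(Z)-Z_j\ge\epsilon\mu_j(Q+ASA'-S)-2\epsilon^2\sum_{i=1}^N\mu_ip_{ij}ASH_i'R^{-1}H_iSA'.
\end{align*}
The coefficient of $\epsilon$ is positive definite, so (\ref{strict}) holds once $\epsilon$ is small enough. Fix such an $\epsilon$.

Next, let $Y(0):=Z$ and $Y(k+1):=\mathcal{F}(Y(k))$. By (\ref{strict}) and Lemma~\ref{le-square}, this sequence is nondecreasing and stays in $\mathbb{D}$. By 1), there is $G\in\mathbb{H}^{n,m}$ with $\rho(\mathcal{L}_G)<1$, and repeated use of (\ref{min}) yields
\begin{align*}
Y(k)\le\mathcal{L}_G^k(Z)+\sum_{t=0}^{k-1}\mathcal{L}_G^t(W_G).
\end{align*}
The right side is bounded in $k$. Thus $Y(k)$ converges to some $Y\ge Z$. Then $Y\in\mathbb{D}$, and $Y=\mathcal{F}(Y)$ by continuity.

Finally, put $K:=K(Y)$ and $\Delta:=Y-Z\ge0$. By (\ref{strict}) and (\ref{diff}),
\begin{align}\label{lyap}
\Delta>\mathcal{F}(Y)-\mathcal{F}(Z)\ge\mathcal{L}_K(\Delta)\ge0.
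\end{align}
So $\Delta>0$ and $\mathcal{L}_K(\Delta)\le\alpha\Delta$ for some $\alpha\in(0,1)$. Each Hermitian tuple $V$ satisfies $-c\Delta\le V\le c\Delta$ for some $c>0$, whence $-c\alpha^k\Delta\le\mathcal{L}_K^k(V)\le c\alpha^k\Delta$. Hermitian tuples span all complex tuples, so $\rho(\mathcal{L}_K)<1$. By (\ref{min}), $Y=\mathcal{L}_K(Y)+W_K$, and therefore $Y=\sum_{k\ge0}\mathcal{L}_K^k(W_K)\ge0$. Hence $Y$ is MS stabilizing. \pfend

\begin{remark}
If $Q>0$, one may take $Z=0$, and the last two paragraphs become the textbook proof for that easy case. The general theorem thus costs only a change of initial value. In \cite{xu}, the trace computation with the adjoint operator, the averaging and the factorization lemma all come after the maximal solution theorem and the Perron--Frobenius theorem have been applied. Here Lemma~\ref{le-S} and the sufficiency argument replace that whole chain, including the proofs of those two theorems. Two ideas are kept from \cite{xu}. The necessity argument is theirs, specialized to a single vector $v$, and the weights $\mu_j$ in $Z$ are the counterpart of their average over the modes. \pfbox
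\end{remark}

Uniqueness and the operator form of the criterion \cite[Theorem~2]{xu} were not needed above. Both follow quickly.

\begin{corollary}\label{cor}
Assume (\ref{chain}), $Q\ge0$ and $R>0$.
\begin{itemize}
\item[(i)] An MS stabilizing solution $Y$ satisfies $Y\ge X$ for every $X\in\mathbb{D}$ with $X\le\mathcal{F}(X)$. In particular, there is at most one such $Y$.
\item[(ii)] Condition (\ref{rank}) holds if and only if no nonzero $V\ge0$ in $\mathbb{H}^{n*}$ satisfies
\begin{align}\label{opbad}
V_i=\sum_{j=1}^Np_{ij}A'V_jA,\qquad QV_i=0\qquad\forall i\in\mathcal{N}.
\end{align}
\end{itemize}
\end{corollary}

\noindent\textbf{Proof.}
(i) By (\ref{diff}), $Y-X\ge\mathcal{L}_{K(Y)}(Y-X)$. Iterating gives $Y-X\ge\mathcal{L}_{K(Y)}^k(Y-X)\to0$.

(ii) If $v\neq0$ satisfies (\ref{bad}), then $V_i={\rm Re}(vv^*)$ gives such a tuple, as observed in \cite{xu}. Conversely, assume (\ref{rank}) and take $S$ from Lemma~\ref{le-S}. If $V\ge0$ satisfies (\ref{opbad}), then $U:=\sum_i\mu_iV_i\ge0$ has $A'UA=U$ and $QU=0$. Hence ${\rm tr}[(Q+ASA'-S)U]=0$, which forces $U=0$ and so $V=0$. \pfend

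\section{Numerical Example}\label{sec-example}

Consider a plant with one mode of each kind, whose whole measurement is sent over a single channel (see Remark~\ref{re-general}):
\begin{align*}
A={\rm diag}\{\tfrac12,1,2\},\quad Q={\rm diag}\{0,1,0\},\quad H_1=0,\quad H_2=R=I,\quad
[p_{ij}]=\begin{bmatrix}0.2&0.8\\0.5&0.5\end{bmatrix}.
\end{align*}
Here $\mu=[\,5/13\ \ 8/13\,]$. Condition (\ref{rank}) holds, although $(A,Q)$ is not stabilizable. The gain $G=(A,A)$ gives $\mathcal{L}_G(V)=(0.2AV_1A',\,0.8AV_1A')$, which has spectral radius $0.8$, so the system is MS detectable.

Formula (\ref{S}) yields $S={\rm diag}\{-\frac43,1,\frac13\}$ and $Q+ASA'-S=I$. With $\epsilon=\frac12$, we have $Z\in\mathbb{D}$ and
\begin{align*}
\mathcal{F}_j(Z)-Z_j=\mu_1p_{1j}\,{\rm diag}\{\tfrac12,1,\tfrac12\}+\mu_2p_{2j}\,{\rm diag}\{\tfrac16,\tfrac56,\tfrac{17}{42}\}>0.
\end{align*}
The iteration from $Z$ therefore increases to the MS stabilizing solution.

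The example also shows why $Z$ must be allowed to be indefinite. Let any $Z\in\mathbb{D}$ satisfy (\ref{strict}), and let $z_l$ be the $l$th diagonal entry of $Z_1+Z_2$. Summing (\ref{strict}) over the modes gives $z_1<z_1/4$ and $z_3<4z_3$, that is, $z_1<0<z_3$. The customary initial value $0$ fails here. The third row of every iterate, and hence of every gain, remains zero, so the unstable mode is never corrected.

\section{Conclusion}\label{sec-con}

This paper gives an elementary proof of the criterion of \cite{xu} for the existence of the MS stabilizing solution, with $Q\ge0$ and $R>0$. The unit circle condition provides a starting point that the Riccati map strictly increases. MS detectability bounds the iterates, and their total increment certifies stability. The proof holds for any finite Markov chain with a positive stationary distribution. It relies on $A$ and $Q$ being common to all modes, as they are for packet drop channels.

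\begin{thebibliography}{99}

\bibitem{sinopoli}
B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I.~Jordan, S.~S.~Sastry, Kalman filtering with intermittent observations, IEEE Trans. Automat. Control 49 (2004) 1453--1464.

\bibitem{costabook}
O.~L.~V.~Costa, M.~D.~Fragoso, R.~P.~Marques, Discrete-Time Markov Jump Linear Systems, Springer, 2005.

\bibitem{smith}
S.~C.~Smith, P.~Seiler, Estimation with lossy measurements: jump estimators for jump systems, IEEE Trans. Automat. Control 48 (2003) 2163--2171.

\bibitem{xu}
J.~Xu, G.~Gu, V.~Gupta, Y.~Tang, Optimal stationary state estimation over multiple Markovian packet drop channels, arXiv:2103.03689, 2021.

\bibitem{desouza}
C.~E.~de~Souza, M.~R.~Gevers, G.~C.~Goodwin, Riccati equations in optimal filtering of nonstabilizable systems having singular state transition matrices, IEEE Trans. Automat. Control 31 (1986) 831--838.

\bibitem{costamax}
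O.~L.~V.~Costa, R.~P.~Marques, Maximal and stabilizing Hermitian solutions for discrete-time coupled algebraic Riccati equations, Math. Control Signals Systems 12 (1999) 167--195.

\bibitem{ungureanu}
V.~M.~Ungureanu, Stabilizing solution for a discrete-time modified algebraic Riccati equation in infinite dimensions, Discrete Dyn. Nat. Soc. (2015).

\bibitem{zheng}
J.~Zheng, L.~Qiu, Existence of a mean-square stabilizing solution to a modified algebraic Riccati equation, SIAM J. Control Optim. 56 (2018) 367--387.

\bibitem{damm}
T.~Damm, D.~Hinrichsen, Newton's method for a rational matrix equation occurring in stochastic control, Linear Algebra Appl. 332--334 (2001) 81--109.

\bibitem{dragan}
V.~Dr\u{a}gan, T.~Morozan, A.-M.~Stoica, Mathematical Methods in Robust Control of Discrete-Time Linear Stochastic Systems, Springer, 2010.

\bibitem{willems}
J.~C.~Willems, Least squares stationary optimal control and the algebraic Riccati equation, IEEE Trans. Automat. Control 16 (1971) 621--634.

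\bibitem{gg}
L.~Gr\"une, R.~Guglielmi, Turnpike properties and strict dissipativity for discrete time linear quadratic optimal control problems, SIAM J. Control Optim. 56 (2018) 1282--1302.

\bibitem{gz}
L.~Gr\"une, M.~Zanon, Stabilization of strictly pre-dissipative nonlinear receding horizon control by terminal costs, arXiv:2412.13538, 2024.

\bibitem{zg}
M.~Zanon, L.~Gr\"une, Stabilization of strictly pre-dissipative receding horizon linear quadratic control by terminal costs, arXiv:2501.03691, 2025.

\end{thebibliography}

\end{document}
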